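\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,parskip}

\title{Optimal control on graphs: smooth flows, chaos, and long-term behavior of the controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\begin{document}

\maketitle

\begin{abstract}
For controlled Markov chains on a strongly connected graph with $N$ nodes and strictly increasing Hamiltonians, Guéant and Manziuk proved that the value functions converge once a linear drift is removed. We show that the optimal controls can nevertheless follow any smooth flow on the sphere $S^{N-2}$ as the horizon grows. This happens on the complete graph, with no running cost and smooth strictly convex constraints, for every nonconstant terminal payoff. If $N\ge5$ is odd and the graph has a Hamiltonian cycle, a single controlled node pointing to all the others suffices to reproduce any compactly supported smooth flow on $\R^{N-3}$, slowed down and accompanied by a uniform rotation.
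\end{abstract}

\section{Introduction}

Ergodic control is useful largely because it describes problems with a long but finite horizon. One expects two things from such a description: an expansion of the value function, and a stationary control to which the optimal controls settle down. This paper is about the gap between the two.

For continuous-time Markov chains with finitely many states and actions, the expansion goes back to Lembersky \cite{lem}. Guéant and Manziuk \cite{gm} obtained it for general costs on strongly connected graphs, when the Hamiltonians are strictly increasing. They also showed that the limit points of the optimal controls are maximizers in the ergodic equation. Hence the controls converge when the Hamiltonians are differentiable, as they are for entropic costs \cite{gue}. Without differentiability, it has long been known that an initially stationary optimal policy need not exist \cite{lo}. More recently, Majumdar, Salamati and Soudjani \cite{mss} encoded sign changes of solutions of linear differential equations as switches of an optimal policy. These results leave open which nonlinear motions the controls can perform.

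We show that every smooth motion allowed by the dimension occurs. Our examples belong to a class of problems that we call regular. There is no running cost, as for Markov chains under sublinear expectation \cite{nen}. Each node either has fixed intensities, or points to all other nodes and chooses its intensities in a smooth, positively curved convex body. The assumptions of \cite{gm} hold, each Hamiltonian is smooth except possibly at one point, and the optimal controls are unique for every nonconstant terminal payoff. On the complete graph with $N\ge3$ nodes, we prove that they can follow any smooth flow on $S^{N-2}$.

Our main result is that one controlled node is almost as powerful. It applies when $N$ is odd and the graph has a directed Hamiltonian cycle, for instance to a stock that is depleted at rate one and can be replenished only when empty. After slowing down time, every smooth flow close to a fixed rotation of $S^{N-2}$ occurs. So does, as a consequence, every compactly supported smooth flow on $\R^{N-3}$, run alongside a clock. Among regular problems, we find that four nodes are necessary and sufficient for the time averages of the controls to diverge, and for the remainder in the expansion of \cite{gm} to have no decay exponent. Five nodes are necessary and sufficient for chaos.

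Several ideas come from elsewhere. Adding a large term to make a system monotone is the device of Smale \cite{sma} (see \cite{mss,vah} for linear versions), and prescribing the dynamics of an optimization problem is in the spirit of Boldrin and Montrucchio \cite{bm}. On the complete graph we combine this device with a convexifying term that cancels between nodes. With one controlled node there is no such cancellation. We then start from eigenvalues on a vertical line, as in the realization results of Hale \cite{hal} and Pol\'a\v{c}ik \cite{pol}. The new step is to obtain convexity from a nonlinear choice of the scalar unknown.

Section 2 recalls the framework and the results of \cite{gm}. Section 3 attaches a flow on a sphere to any problem in that framework. Section 4 treats the complete graph, and Section 5 a single controlled node. Section 6 draws the consequences for time averages, decay exponents and limit points.

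\section{Notation and framework}

Let $\mathcal G$ be a strongly connected directed graph without loops, with nodes $\mathcal I=\{0,\ldots,n\}$, where $N=n+1\ge3$. Let $\mathcal V(i)$ be the set of nodes to which $i$ points, and let $\Delta_ix=(x_j-x_i)_{j\in\mathcal V(i)}$ for $x\in\R^{\mathcal I}$. We identify $\R^n$ with $\{p\in\R^{\mathcal I}:p_0=0\}$. The Euclidean norm is $|\cdot|$, the unit sphere of $\R^n$ is $\Sph$, and $\one$ denotes a vector of ones. Smooth means $C^\infty$.

An agent at node $i$ selects jump intensities $\lambda\in\R_+^{\mathcal V(i)}$ and pays $L(i,\lambda)\in\R\cup\{+\infty\}$ per unit of time. There is no discounting, and ending at node $j$ yields a payoff $g_j$. The Hamiltonians are
\[
H(i,q)=\max_{\lambda\ge0}\big(\lambda\cdot q-L(i,\lambda)\big).
\]
We work under the assumptions of \cite[Section 5]{gm}:
\begin{enumerate}[label=(H\arabic*)]
\item each $L(i,\cdot)$ is lower semi-continuous, bounded from below, superlinear, and finite at some point with positive coordinates;
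\item each $H(i,\cdot)$ is strictly increasing in every coordinate.
\end{enumerate}

The following facts are proved in \cite{gm}. The vector $U(T)$ of values for the horizon $T$ is the unique solution of
\[
\dot U_i=H(i,\Delta_iU),\qquad U(0)=g,
\]
and this equation preserves the coordinatewise order of solutions. When a time $T$ remains, the optimal controls $\lambda^T(i,\cdot)$ are the maximizers in $H(i,\Delta_iU(T))$. There are a unique $\gamma\in\R$ and a unique $\xi\in\R^n$ with $H(i,\Delta_i\xi)=\gamma$ for all $i$, and there is a constant $q_\infty$, depending on $g$, such that
\[
E(T):=U(T)-(\gamma T+q_\infty)\one-\xi\longrightarrow0\qquad(T\to+\infty).
\]
Finally, the limit points of $\lambda^T(i,\cdot)$ belong to the set $\mathcal M_i$ of maximizers in $H(i,\Delta_i\xi)$.

We set $p_j(T)=E_j(T)-E_0(T)$, so that
\begin{equation}\label{eqp}
\dot p_j=H\big(j,\Delta_j(\xi+p)\big)-H\big(0,\Delta_0(\xi+p)\big),\qquad1\le j\le n.
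\end{equation}
The right-hand side is locally Lipschitz and vanishes at $p=0$. We always assume that $g-\xi$ is not constant. Then $p$ never vanishes, and we can define $\theta(T)=p(T)/|p(T)|\in\Sph$.

A vector field $Y$ on $\R^n$ that is positively homogeneous of degree one corresponds to a pair $(X,\rho)$, made of a tangent vector field and a function on $\Sph$, through
\[
Y(y)=|y|\big(X(\omega)+\rho(\omega)\omega\big),\qquad\omega=y/|y|.
\]
The equation $\dot y=Y(y)$ then reads $\dot\omega=X(\omega)$ and $\frac{d}{dt}\log|y|=\rho(\omega)$.

\section{From the ergodic equation to a flow on the sphere}

We first record what can be added to the results of \cite{gm} without further assumptions. Let $h_i(p)=\max_{\lambda\in\mathcal M_i}\lambda\cdot\Delta_ip$.

\begin{lemma}\label{tangent}
The set $\mathcal M_i$ is a nonempty compact subset of the open positive orthant. If $\lambda$ is a maximizer in $H(i,\Delta_i(\xi+p))$, then
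\begin{equation}\label{sandwich}
h_i(p)\le H\big(i,\Delta_i(\xi+p)\big)-\gamma\le\lambda\cdot\Delta_ip\le h_i(p)+o(|p|),
\end{equation}
where the last inequality is understood as $p\to0$.
\end{lemma}

\begin{proof}
By (H1), maximizers exist, they stay bounded when $p$ does, and their limit points as $p\to0$ lie in $\mathcal M_i$. This gives compactness and the last inequality. The first inequality follows by using the elements of $\mathcal M_i$ as competitors. The second follows from $\gamma\ge\lambda\cdot\Delta_i\xi-L(i,\lambda)$.

If an element of $\mathcal M_i$ had a zero coordinate, lowering the same coordinate of $\Delta_i\xi$ would not lower $H(i,\cdot)$, against (H2).
\end{proof}

The field $Y^0=(h_j-h_0)_{1\le j\le n}$ is Lipschitz and positively homogeneous. We denote by $(X^0,\rho^0)$ the corresponding pair and by $\varphi^0$ the flow of $X^0$.

\begin{proposition}\label{general}
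Under (H1) and (H2), if $g-\xi$ is not constant, we have:
\begin{enumerate}[label=(\roman*)]
\item $\log|E(T)|=\log|p(T)|+O(1)$, and the limit points of $\frac1T\log|E(T)|$ are finite and negative;
\item for all $S>0$, $\sup_{0\le s\le S}|\theta(T+s)-\varphi^0_s(\theta(T))|\to0$ as $T\to+\infty$;
\item if $(\bar\theta,\bar\lambda)$ is a limit point of $(\theta(T),\lambda^T(i,\cdot))$, then $\bar\lambda$ maximizes $\lambda\cdot\Delta_i\bar\theta$ over $\mathcal M_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By comparison with the solutions $(\gamma T+c)\one+\xi$, the function $\max_iE_i$ is nonincreasing and $\min_iE_i$ is nondecreasing. Both tend to $0$, so $\min_iE_i\le0\le\max_iE_i$. Hence $|E|$, $|p|$ and $\osc E=\max_iE_i-\min_iE_i$ are comparable up to constant factors.

Let $Q$ be a generator whose intensities at each node $i$ belong to $\mathcal M_i$. It is irreducible, so the entries of $e^Q$ are at least some $c>0$. By \eqref{sandwich}, $\dot E\ge QE$, hence $E(T+1)\ge e^QE(T)$. Thus $\min_iE_i$ increases by at least $c\osc E(T)$ on $[T,T+1]$, and
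\[
\osc E(T+1)\le(1-c)\osc E(T).
\]
In the other direction, $p$ is bounded, so \eqref{eqp} gives $|\dot p|\le C|p|$ and $|p(T)|\ge e^{-CT}|p(0)|$.

(ii) By \eqref{sandwich}, $\dot p=Y^0(p)+o(|p|)$. Therefore $\dot\theta=X^0(\theta)+o(1)$, and Gronwall's lemma applies.

(iii) Divide $h_i(p(T))\le\lambda^T(i,\cdot)\cdot\Delta_ip(T)$ by $|p(T)|$ and pass to the limit.
\end{proof}

Exponential convergence as in (i) is familiar for finite action sets \cite{sf}, and (ii) says that $\theta$ is an asymptotic pseudotrajectory in the sense of \cite{bh}. When the maximizers in (iii) are unique, the controls are thus governed in the long run by a flow of dimension $N-2$. The rest of the paper shows that this flow can be prescribed.

\begin{remark}\label{twins}
Ties in (iii) can produce irregular controls for a trivial reason. Let nodes $1$ and $2$ jump to $0$ at rate one, and let $g=(0,1,1)$. Given a continuous $f:(0,1]\to[1,2]$, allow at node $0$ the intensities $(f(s),3+s-f(s))$ at cost $s^2/2$, and their limit points as $s\to0$ at no cost. Then $p_1=p_2$ decreases from $1$ to $0$, and $\lambda^T(0,1)=f(p_1(T))$ is an arbitrary continuous function with values in $[1,2]$. The problems considered below have no such ties.
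\end{remark}

\section{Regular problems: the case of the complete graph}

Let $\mathcal H$ be the class of maps on $\R^n$, with scalar or vector values, that are positively homogeneous of degree one and smooth outside the origin. Convergence in $\mathcal H$ means $C^2$ convergence on $\Sph$.

We call a function $h\in\mathcal H$ \emph{round} if its Hessian at each $y\ne0$ is positive semi-definite with kernel $\R y$. Roundness is preserved by invertible linear changes of variables and by adding linear forms. Since the Hessian of any function in $\mathcal H$ annihilates $y$, roundness is also an open condition. The next lemma is classical.

\begin{lemma}\label{round}
A round function $h$ is the support function of a convex body $K$. For $q\neq0$, the unique maximizer of $\lambda\cdot q$ over $K$ is $\nabla h(q)$, and $\nabla h$ is a diffeomorphism from $\Sph$ onto $\partial K$.
\end{lemma}

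\begin{proof}
The function $h$ is convex on lines avoiding $0$, hence on all lines by continuity. It is therefore the support function of a compact convex set $K$, and the maximizers at $q$ are its subgradients at $q$.

The set $K$ lies in no hyperplane, since $h$ would then be affine on every line normal to it. So $\nabla h(\Sph)=\partial K$ and $\nabla h(q)\ne\nabla h(-q)$. If $q,q'$ are linearly independent and $\nabla h(q)=\nabla h(q')$, then $h$ is affine on $[q,q']$, which contradicts roundness. Thus $\nabla h$ is injective on $\Sph$. It is an immersion by roundness.
\end{proof}

We call a problem \emph{regular} if each $L(i,\cdot)$ equals $0$ on a compact convex subset $K_i$ of the open positive orthant and $+\infty$ elsewhere, and if each node $i$ is of one of two kinds:
\begin{itemize}
\item \emph{uncontrolled}: $K_i$ is a point;
\item \emph{controlled}: $i$ points to all other nodes, and the support function $H(i,\cdot)$ of $K_i$ is round.
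\end{itemize}
By Lemma \ref{round}, any round function with positive partial derivatives can serve as the Hamiltonian of a controlled node.

A regular problem satisfies (H1) and (H2), with $\gamma=0$, $\xi=0$ and $\mathcal M_i=K_i$. Eq.~\eqref{eqp} is exactly $\dot p=Y^0(p)$, and $X^0$ is smooth. At a controlled node $\Delta_i$ is invertible on $\R^n$, so the optimal control is unique and equals $\nabla H(i,\Delta_i\theta(T))$.

We say that a regular problem \emph{realizes} a smooth pair $(X,\rho)$ if there are a diffeomorphism $\Theta$ of $\Sph$ and a constant $\mu$ such that, for every nonconstant $g$, the curve $\omega=\Theta^{-1}(\theta)$ satisfies
\begin{equation}\label{real}
\dot\omega=X(\omega),\qquad\log|p(T)|=-\mu T+\int_0^T\rho(\omega(s))\,ds+O(1).
\end{equation}
In that case, at each controlled node,
\begin{equation}\label{control}
\lambda^T(i,\cdot)=\Lambda_i(\omega(T))\qquad\text{for all }T\ge0,
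\end{equation}
where $\Lambda_i=\nabla H(i,\cdot)\circ\Delta_i\circ\Theta$ is a diffeomorphism from $\Sph$ onto $\partial K_i$ that does not depend on $g$. The map $g\mapsto\omega(0)$ is a submersion onto $\Sph$. Hence every orbit of $X$ occurs, and a property of almost every orbit holds for almost every $g$.

\begin{theorem}[Complete graph]\label{complete}
On the complete graph with $N\ge3$ nodes, every smooth pair $(X,\rho)$ on $\Sph=S^{N-2}$ is realized by a regular problem in which all nodes are controlled.
\end{theorem}

\begin{proof}
Let $Y=(Y_1,\ldots,Y_n)\in\mathcal H$ correspond to $(X,\rho)$, and set $Y_0=0$. The Hessian of $|\cdot|$ at $y\in\Sph$ is the orthogonal projection onto $y^\perp$. So for $a$ large, all the functions $Y_i+a|\cdot|$ are round. Define the Hamiltonians by
\[
H(i,\Delta_ip)=Y_i(p)+a|p|+b\sum_{j\ne i}(p_j-p_i),\qquad p\in\R^n.
\]
They are round. The gradients of the first two terms are bounded, so for $b$ large all the partial derivatives of $H(i,\cdot)$ are positive. This defines a regular problem.

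Since $\sum_{j\ne i}(p_j-p_i)=\sum_jp_j-Np_i$, Eq.~\eqref{eqp} becomes $\dot p=Y(p)-Nbp$. Hence \eqref{real} holds with $\Theta$ the identity and $\mu=Nb$.
\end{proof}

\section{Regular problems with a single controlled node}

In this section $n=2d$, and we identify $\R^n$ with $\mathbb C^d$ when convenient. Let
\[
R(y)=(\ii y_1,2\ii y_2,\ldots,d\,\ii y_d),\qquad\ii^2=-1.
\]
This field generates a $2\pi$-periodic rotation of $\Sph$.

The graph to keep in mind is the \emph{replenishment graph}, defined by $\mathcal V(0)=\{1,\ldots,n\}$ and $\mathcal V(j)=\{j-1\}$ for $j\ge1$. There, Eq.~\eqref{eqp} amounts to one scalar equation of order $n$. Our task is to write a given flow in this form with a convex and increasing nonlinearity. We begin with a lemma on changes of variables.

\begin{lemma}\label{inverse}
Let $V$ be an invertible linear map of $\R^n$, and let $\mathcal N$ be the open set of maps $\Phi:\R^n\to\R^n$ in $\mathcal H$ such that $\sup_\Sph\|V^{-1}\Phi'-I\|<1/2$. Every $\Phi\in\mathcal N$ is a bijection with inverse in $\mathcal H$, and $(f,\Phi)\mapsto f\circ\Phi^{-1}$ is continuous from $\mathcal H\times\mathcal N$ to $\mathcal H$.
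\end{lemma}

\begin{proof}
By homogeneity, $V^{-1}\Phi-I$ is $\frac12$-Lipschitz on $\R^n$. Thus $V^{-1}\Phi$ is a bijection with a $2$-Lipschitz inverse. The map $\Phi^{-1}$ is homogeneous, and smooth outside $0$ by the inverse function theorem. For $\Phi,\tilde\Phi\in\mathcal N$,
\[
|\Phi^{-1}(x)-\tilde\Phi^{-1}(x)|\le2\,\big|V^{-1}(\Phi-\tilde\Phi)(\tilde\Phi^{-1}(x))\big|.
\]
So the restriction of $\Phi^{-1}$ to $\Sph$ depends continuously on $\Phi$ in the uniform norm, and it takes values in a fixed compact annulus. The chain rule then gives the continuity of the first two derivatives of $f\circ\Phi^{-1}$.
\end{proof}

The next lemma is the heart of the construction. Given a smooth pair $(X,\rho)$, let $W\in\mathcal H$ be the field corresponding to $(R+X,-1+\rho)$, and let $Df=\nabla f\cdot W$.

\begin{lemma}\label{scalar}
There exist a function $\psi\in\mathcal H$ and a round function $F^*$ with positive partial derivatives such that the following holds. If $(X,\rho)$ is small enough in $C^{n+1}(\Sph)$, then
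\[
\Phi=(D^{n-1}\psi,\ldots,D\psi,\psi)
\]
is a bijection of $\R^n$ with inverse in $\mathcal H$. Moreover, $F=-(D^n\psi)\circ\Phi^{-1}$ tends to $F^*$ in $\mathcal H$ as $(X,\rho)\to0$ in $C^{n+1}(\Sph)$.
\end{lemma}

\begin{proof}
First take $(X,\rho)=0$, and mark the corresponding objects with a star. The field $W^*=R-I$ is linear. Its eigenvalues are the $n$ distinct numbers $-1\pm\ii k$, $1\le k\le d$, and its characteristic polynomial is
\[
P(s)=\prod_{k=1}^d\big((s+1)^2+k^2\big)=s^n+c_1s^{n-1}+\cdots+c_n.
\]
All the $c_j$ are positive, and so is $P(-1)$.

Let $\psi_0(y)=\operatorname{Re}\sum_ky_k$. Then $P(D^*)\psi_0=0$. The linear map $V=((D^*)^{n-j}\psi_0)_{1\le j\le n}$ has coordinates
\[
(Vy)_j=\frac12\sum_{k=1}^d\Big((-1+\ii k)^{n-j}y_k+(-1-\ii k)^{n-j}\bar y_k\Big),
\]
so it is invertible by Vandermonde's formula.

We take
\[
\psi(y)=\psi_0(y)-\kappa|y|,
\]
with $\kappa>0$ to be chosen. Since $D^*|y|=-|y|$, we have $P(D^*)\psi=-\kappa P(-1)|y|$, that is,
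\[
-(D^*)^n\psi=c\cdot\Phi^*+\kappa P(-1)|y|.
\]
As $\kappa\to0$, $\Phi^*$ tends to $V$ in $\mathcal H$. So for $\kappa$ small, $\Phi^*\in\mathcal N$ and
\[
F^*(x)=c\cdot x+\kappa P(-1)\,\big|(\Phi^*)^{-1}(x)\big|.
\]
By Lemma \ref{inverse}, $|(\Phi^*)^{-1}|$ tends in $\mathcal H$ to the round function $x\mapsto|V^{-1}x|$. Hence $F^*$ is round for all small $\kappa>0$, and its gradient tends uniformly to $c$. We fix $\kappa$ so that $\Phi^*\in\mathcal N$ and $F^*$ is round with positive partial derivatives.

For a general pair and $1\le k\le n$, the function $D^k\psi$ belongs to $\mathcal H$. It is a polynomial in the derivatives of $\psi$ and in the derivatives of $W$ of order at most $k-1$. Therefore $D^k\psi\to(D^*)^k\psi$ in $\mathcal H$ as $(X,\rho)\to0$ in $C^{n+1}$, and Lemma \ref{inverse} concludes the proof.
\end{proof}

We can now prove our main result.

\begin{theorem}[One controlled node]\label{single}
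Assume that $N\ge3$ is odd, that $\mathcal G$ has a directed Hamiltonian cycle, and that node $0$ points to all other nodes. There exist $\delta>0$, $\varepsilon_0>0$, and fixed positive intensities at the nodes $1,\ldots,n$, with the following property. For every smooth pair $(X,\rho)$ of $C^{n+1}$ norm less than $\varepsilon_0$, there is a set $K_0$ for which the problem is regular and realizes $(\delta(R+X),\delta\rho)$.
\end{theorem}

\begin{proof}
Label the nodes along the cycle so that $j$ points to $j-1$ for $1\le j\le n$. Give these edges the intensity $1$, and give any other edge leaving $1,\ldots,n$ an intensity $\eta>0$, to be chosen. For a regular problem, Eq.~\eqref{eqp} then reads
\[
\dot p+p=B_\eta p-H(0,p)\one,
\]
where the matrix $B_\eta$ depends continuously on $\eta$, and $(B_0p)_j=p_{j-1}$.

For $\eta=0$, hence for $\eta$ small, the vectors $\one,B_\eta\one,\ldots,B_\eta^{n-1}\one$ form a basis of $\R^n$. Let $\ell_\eta$ be the linear form equal to $1$ on the last of them and to $0$ on the others. Set
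\[
(J_\eta p)_j=\ell_\eta(B_\eta^{n-j}p),\qquad f_\eta(p)=\ell_\eta(B_\eta^np).
\]
We have $\ell_0(p)=p_n-p_{n-1}$, so $(J_0p)_j=p_j-p_{j-1}$ and $f_0=0$. In particular $J_\eta$ is invertible for $\eta$ small. In the variable $z=J_\eta p$, the equation becomes
\begin{equation}\label{chain}
\dot z_1+z_1=f_\eta(p)-H(0,p),\qquad\dot z_j+z_j=z_{j-1}\quad(2\le j\le n).
\end{equation}

Let $\Sigma=\operatorname{diag}(\delta,\delta^2,\ldots,\delta^n)$. With the convention $\partial_{n+1}F^*=0$,
\[
\frac{\partial}{\partial p_j}F^*(\Sigma J_0p)=\delta^j\big(\partial_jF^*-\delta\,\partial_{j+1}F^*\big)(\Sigma J_0p).
\]
The partial derivatives of $F^*$ lie between two positive constants. We can therefore fix $\delta$ so that all these quantities are positive. Next we fix $\eta>0$ so small that the round function $F^*(\Sigma J_\eta p)+f_\eta(p)$ still has positive partial derivatives. Finally, Lemma \ref{scalar} provides $\varepsilon_0$ such that, for every pair of norm less than $\varepsilon_0$, the function
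\[
H(0,p):=F(\Sigma J_\eta p)+f_\eta(p)
\]
is well defined, round, and has positive partial derivatives. It defines $K_0$ and a regular problem. The first equation in \eqref{chain} is now $\dot z_1+z_1=-F(\Sigma z)$.

Let $y$ be a nonzero solution of $\dot y=W(y)$, and put
\[
z_j(T)=e^{-T}\delta^{-j}(D^{n-j}\psi)(y(\delta T)),\qquad\text{so that}\quad\Sigma z(T)=e^{-T}\Phi(y(\delta T)).
\]
Then $\dot z_j+z_j=z_{j-1}$ for $j\ge2$. By the definition and the homogeneity of $F$,
\[
\dot z_1+z_1=e^{-T}(D^n\psi)(y(\delta T))=-F(\Sigma z).
\]
Thus $p(T)=e^{-T}G(y(\delta T))$ solves \eqref{eqp}, where $G=J_\eta^{-1}\Sigma^{-1}\Phi$. Since $G$ is a bijection, every nonzero solution has this form.

Both $G$ and $G^{-1}$ belong to $\mathcal H$. Hence $\Theta=G/|G|$ is a diffeomorphism of $\Sph$, and $\log|G(y)|-\log|y|$ is bounded. As $W$ corresponds to $(R+X,-1+\rho)$, we obtain \eqref{real} for the pair $(\delta(R+X),\delta\rho)$, with $\mu=1+\delta$.
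\end{proof}

To see how rich the flows near $R$ are, let $d\ge2$ and $\mathbb T=\R/2\pi\mathbb Z$, and consider
\[
\Gamma(\alpha,\zeta)=\frac{(e^{\ii\alpha},e^{2\ii\alpha}\zeta_2,\ldots,e^{d\ii\alpha}\zeta_d)}{\sqrt{1+|\zeta|^2}},\qquad(\alpha,\zeta)\in\mathbb T\times\mathbb C^{d-1}.
\]
This is a diffeomorphism from $\mathbb T\times\R^{N-3}$ onto $\{y\in\Sph:y_1\ne0\}$, and it sends $\partial_\alpha$ to $R$.

\begin{corollary}\label{anyflow}
Let $\mathcal G$ be as in Theorem \ref{single}, with $N\ge5$. Let $\varphi$ be the flow of any compactly supported smooth vector field on $\R^{N-3}$. There exist a regular problem in which only node $0$ is controlled, constants $\delta,\nu>0$, and a diffeomorphism $\Psi$ from $\mathbb T\times\R^{N-3}$ onto a dense open subset of $\partial K_0$, such that for almost every $g$,
\[
\lambda^T(0,\cdot)=\Psi\big(\alpha+\delta T,\varphi_{\nu T}(\zeta)\big)\qquad\text{for all }T\ge0.
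\]
The point $(\alpha,\zeta)$ depends on $g$, and every point occurs for some $g$.
\end{corollary}

\begin{proof}
View the vector field as a field on $\mathbb T\times\R^{N-3}$, transport it by $\Gamma$, and extend it by zero to a smooth field $X$ on $\Sph$. Apply Theorem \ref{single} to $(\varepsilon X,0)$ with $\varepsilon$ small. By \eqref{control}, the formula holds with $\nu=\delta\varepsilon$ and $\Psi=\Lambda_0\circ\Gamma$ whenever the first complex coordinate of $\omega(0)$ is nonzero.
\end{proof}

\begin{remark}
Some restriction on the flow is unavoidable in Theorem \ref{single}. On the replenishment graph, \eqref{chain} shows that the direction of $z$ is at rest only if $z$ is proportional to $(\sigma^{n-1},\ldots,\sigma,1)$ for some real $\sigma$. The equilibria of $X^0$ therefore lie on two curves. For $N\ge5$, no field vanishing on a nonempty open subset of $\Sph$ is realized.
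\end{remark}

\section{Long-term behavior: time averages, decay exponents, and chaos}

One could hope to strengthen the results of \cite{gm} by proving the convergence, as $T\to+\infty$, of
\begin{equation}\label{averages}
\frac1T\int_0^T\lambda^s\,ds\qquad\text{or of}\qquad\frac1T\log|E(T)|.
\end{equation}
The first quantity is the time average of the optimal control for the horizon $T$. The second is given by \eqref{real} and Proposition \ref{general}. Liouville's formula gives access to the first.

\begin{lemma}\label{liouville}
If a regular problem realizes $(X,\rho)$, then for every nonconstant $g$,
\[
\int_0^T\sum_{i\in\mathcal I}\sum_{j\in\mathcal V(i)}\lambda^s(i,j)\,ds=n\mu T-\int_0^T(n\rho+\dv X)(\omega(s))\,ds+O(1).
\]
\end{lemma}

\begin{proof}
The optimal controls are the gradients of the Hamiltonians. Differentiating the right-hand side of \eqref{eqp} thus gives $\dv Y^0(p(s))=-\sum_{i,j}\lambda^s(i,j)$. In polar coordinates, $\dv Y^0=n\rho^0+\dv X^0$.

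The integral of $\rho^0$ along $\theta$ is $\log|p(T)|-\log|p(0)|$, which is given by \eqref{real}. The integral of $\dv X^0$ along $\theta$ is the logarithm of the Jacobian of $\varphi^0_T$ at $\theta(0)$. Since $\Theta$ conjugates the flows of $X$ and $X^0$ on a compact manifold, it differs by a bounded amount from the integral of $\dv X$ along $\omega$.
\end{proof}

We call a regular problem \emph{chaotic} if there are $\tau>0$ and two disjoint compact sets of controls $C_0,C_1$ with the following property: for every sequence $\sigma\in\{0,1\}^{\mathbb N}$, some nonconstant $g$ gives $\lambda^{k\tau}\in C_{\sigma_k}$ for all $k$.

The next theorem identifies the number of nodes at which each phenomenon appears. Divergent time averages for flows on surfaces are classical (see the example of Bowen in \cite{tak}); we use a flow for which they can be computed directly.

\begin{theorem}\label{thresholds}
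For regular problems and nonconstant terminal payoffs, we have:
\begin{enumerate}[label=(\roman*)]
\item If $N=3$, then $T\mapsto\lambda^T$ is convergent or periodic, and both quantities in \eqref{averages} converge.
\item There is a problem on the complete graph with four nodes for which, for almost every $g$, neither quantity in \eqref{averages} converges. There is also one on the replenishment graph with five nodes.
\item There is a chaotic problem on the replenishment graph with five nodes, and none on any graph with $N\le4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) An orbit of a smooth flow on a circle is convergent or periodic. Both $\lambda^T$ and $\frac{d}{dT}\log|p(T)|$ are continuous functions of $\theta(T)$.

(ii) We define two functions $u,w$ and two tangent fields $Z_1,Z_2$, gradients being taken on the sphere. On $S^2\subset\mathbb C\times\R$, let
\[
u=y_2,\qquad w=y_1,\qquad Z_1=(\ii y_1,0),\qquad Z_2=\nabla u.
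\]
On $S^3\subset\mathbb C^2$, let
\[
u=|y_1|^2-|y_2|^2,\qquad w=2\sqrt2\,\bar y_1^2y_2,\qquad Z_1=(0,\ii y_2),\qquad Z_2=\tfrac14\nabla u.
\]
In both cases $w\ne0$ where $|u|<1$, and $|w|=1$ where $u=0$. The field $Z_1$ preserves $u$ and increases $\arg w$ at unit speed. The field $Z_2$ preserves $\arg w$ and increases $u$ at speed $1-u^2$. Set
\[
X=u^2(1-u^2)Z_1-u^3Z_2,\qquad\rho=\operatorname{Re}w.
\]

On $S^2$ we realize $(X,\rho)$ by Theorem \ref{complete}, and put $\nu=1$. On $S^3$ we apply Theorem \ref{single} to $(\varepsilon X,\varepsilon\rho)$ with $\varepsilon$ small, and put $\nu=\delta\varepsilon$. In the latter case the rotation $R$ preserves $u$, $w$ and the volume. So in both cases, along $\omega$,
\[
\dot u=-\nu u^3(1-u^2),\qquad\frac{d}{dt}\arg w=\nu u^2(1-u^2).
\]
For almost every $g$ we have $0<|u(0)|<1$. Then $u\to0$ and $\frac{d}{dt}u^{-2}\to2\nu$, while $\arg w+\log|u|$ is constant. Hence $\arg w=\frac12\log t+\beta+o(1)$ for some constant $\beta$, and
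\[
\frac1T\int_0^T\rho(\omega(s))\,ds=\operatorname{Re}\frac{e^{\ii(\frac12\log T+\beta)}}{1+\ii/2}+o(1).
\]
This has no limit. By \eqref{real} and Proposition \ref{general}, neither has $\frac1T\log|E(T)|$. Moreover $\dv X=O(|u|)$ tends to $0$ along $\omega$. Lemma \ref{liouville} then shows that the time average of the sum of all intensities has no limit.

(iii) For the example, we work in the chart $\Gamma$ with $d=2$. Let $Z$ be a compactly supported smooth field on $\R^2$ having a hyperbolic saddle with a homoclinic loop, for instance a cut-off of $(x_2,x_1-x_1^3)$. Let $\chi_1,\chi_2$ be smooth functions on $\mathbb T$ with integral one, supported in $(0,\pi)$ and $(\pi,2\pi)$ respectively. Fix $\varepsilon_1>0$ so that $\varepsilon_1\chi_1(\alpha)Z(\zeta)$, as a field on $\Sph$, has $C^5$ norm less than $\varepsilon_0/2$. Let $\Pi_1$ be the time-$\varepsilon_1$ map of $Z$.

Choose a point $m$ of the loop other than the saddle. Its $\Pi_1$-orbit tends to the saddle in both directions. So some closed disc centered at $m$ contains neither the saddle nor any other point of that orbit. Let $Z'$ be a smooth field supported in this disc which, near $m$, generates the rotation about $m$ at unit speed. For $\varepsilon_2\in(0,\pi)$ small, Theorem \ref{single} applies to $\rho=0$ and
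\[
X=\varepsilon_1\chi_1(\alpha)Z(\zeta)+\varepsilon_2\chi_2(\alpha)Z'(\zeta).
\]

The time-$2\pi$ map of $R+X$ acts on $\{\alpha=0\}$ as $\Pi=\Pi_2\circ\Pi_1$, where $\Pi_2$ is the time-$\varepsilon_2$ map of $Z'$. The orbit of $m$ is the same for $\Pi$ as for $\Pi_1$. The two maps coincide near the saddle, and near every point of this orbit except $\Pi_1^{-1}(m)$. Therefore the stable direction at $m$ is still tangent to the loop, whereas the unstable direction has turned by the angle $\varepsilon_2$. So $m$ is a transverse homoclinic point of $\Pi$.

By the Birkhoff--Smale theorem \cite[Section 6.5]{kh}, some iterate $\Pi^l$ has a compact invariant set on which it is conjugate to the full shift on two symbols. Split this set into two compact parts according to the symbol of index zero. Their images under $\Lambda_0\circ\Gamma(0,\cdot)$, together with the fixed intensities at the other nodes, define disjoint compact sets $C_0$ and $C_1$. By \eqref{control}, the problem is chaotic with $\tau=2\pi l/\delta$.

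Conversely, consider a chaotic problem. The control is a continuous function of $\theta$, so $C_0$ and $C_1$ pull back to disjoint compact subsets of $\Sph$. The orbits of $\varphi^0_\tau$ visit these subsets in every possible order. Hence $\varphi^0_\tau$ has topological entropy at least $\log2$. But continuous flows have zero entropy on the circle, and also on compact surfaces by a theorem of Young \cite{you}. Therefore $N-2\ge3$.
\end{proof}

We end with the statement of \cite[Corollary 1]{gm} that the limit points of the controls lie in $\mathcal M_i$. If $i$ points to all other nodes, then $\Delta_i\bar\theta\ne0$ in Proposition \ref{general}, so the limit points lie on the boundary of the convex hull of $\mathcal M_i$. This refinement is optimal.

\begin{corollary}
For every $N\ge5$, there is a regular problem on the complete graph, with all nodes controlled, such that for almost every $g$ and every node $i$, the set of limit points of $\lambda^T(i,\cdot)$ is the whole boundary of the convex body $\mathcal M_i$.
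\end{corollary}

\begin{proof}
Every closed connected Riemannian manifold of dimension at least three carries a smooth volume-preserving flow that is ergodic, and even Bernoulli \cite{hpt}. Take such a flow on $\Sph$ and realize it by Theorem \ref{complete}. By the ergodic theorem, almost every orbit visits every nonempty open set at arbitrarily large times. The result follows from \eqref{control}, since $\Lambda_i(\Sph)=\partial K_i=\partial\mathcal M_i$.
\end{proof}

\begin{remark}
The lower bounds on the number of nodes in Theorem \ref{thresholds} concern regular problems. With running costs and ties, Remark \ref{twins} already gives divergent time averages on three nodes, for one particular terminal payoff.
\end{remark}

\end{document}
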